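# How many random rays reveal that a feasible region is not an ellipsoid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible region of a voltage chance constraint can be learned by bisecting along random rays and fitting an ellipsoid to the labels. We determine how long this fit remains perfect when the region is not an ellipsoid. For a symmetric convex region in $\mathbb R^d$, in balanced coordinates, there is a sharp transition at $d/\beta$ rays, where $\beta\gg1/d$ is the relative variance of its gauge. For a box the threshold is $(24/\pi^2)\,d\log^2d$. Gaussian noise raises it to any power of $d$ between one and two, although the region stays a factor of order $\sqrt d$ from every ellipsoid. The main tool is an interpolation theorem with a sharp constant, in which the radii may be chosen after the directions are seen.

## I. INTRODUCTION

Distributed generation makes the voltages on a feeder uncertain. An operator who must keep them within limits with high probability faces a joint chance constraint. Its feasible region is easy to test pointwise and hard to describe.

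Li et al. [1] learn this region from such tests. They shoot random rays from a feasible point, locate the boundary on each ray by bisection, and train a convex quadratic classifier. Their analysis assumes that the region is an ellipsoid, on the grounds that it resembles one.

The procedure appears to check its own assumption, since a positive training loss shows that no ellipsoid explains the labels. We ask how many rays this check needs. An ellipsoid has $d(d+3)/2$ parameters, which suggests a quadratic answer. Positive semidefiniteness can expose the mismatch much earlier, at a point set by a single statistic of the region.

Our contributions are:

- A *sharp threshold* for symmetric convex regions. Below it a centered ellipsoid fits exactly. Above it no ellipsoid fits, even with a free center and a finite bisection accuracy.
- A *uniform interpolation theorem*. With up to $cd^2$ random directions, every choice of reciprocal radii that is bounded above and below and lies within distance $(1-\varepsilon)\sqrt d$ of the all-ones vector is realized by an ellipsoid.
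- *Explicit thresholds* for voltage limits, with and without Gaussian noise.

Section II describes the regions and Section III defines a fit. Section IV states the general results, Section V applies them to voltage limits, and Section VI concludes. Proofs are in the Appendix.

### A. Prior results

Fitting a centered ellipsoid through $n$ Gaussian points was proposed in [2]. Feasibility for $n\le cd^2$ was proved in [3], and independently by Hsieh, Kothari, Potechin and Xu and by Tulsiani and Wu. The threshold $d^2/4$ was established in [4]–[6].

Koehler and Sohn [6] find the threshold for points with independent subgaussian coordinates, in agreement with a prediction made in [7] for rotation-invariant points. In these results the radii fluctuate on the relative scale $d^{-1/2}$ and the threshold is quadratic. Our points lie on the boundary of a fixed body. Each radius is a function of its direction, the fluctuations are larger, and the threshold ranges between the linear and quadratic scales.

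The closest result to our interpolation theorem is [6, Thm. 1.9], which also holds for all perturbations at once. It gives a small correction to the fitted matrix when the relative perturbation has Euclidean norm at most $c\sqrt d$ and entries at most $c/\log^4d$. We obtain the sharp constant and allow entries of any bounded size. Their theorem covers $n/d^2$ up to $1/2$, whereas ours needs this ratio to be small.

Several ideas are borrowed. Passing from approximate to exact fits, and splitting a dual vector into a head and a tail, appear in [4], [6]. The resolvent computation is of the classical type in [10]. Our infeasibility certificate uses the barrier method of [11], in the random form of [12] and with the regularizing shifts of [13]. The relative variance of a norm is studied in connection with Dvoretzky's theorem in [8].

## II. Problem Set-up

### A. The feasible region

In the linearized model of [1], the voltage deviations at $d$ buses are $\mathbf Rp+\mathbf Xq+\xi$. Here $p$ is the given real injection, $q$ is the controlled reactive injection, $\mathbf X$ is invertible, and $\xi$ is noise. The feasible region is
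$$K=\{q:\ \Pr(\underline v\le \mathbf Rp+\mathbf Xq+\xi\le\overline v)\ge\alpha\}.$$
If $\xi$ is symmetric and log-concave, for example Gaussian with any covariance, then $K$ is convex [14] and centrally symmetric. We move its center to the origin. From now on $K$ is any origin-symmetric convex body, with norm $\|\cdot\|_K$.

### B. Balanced coordinates

Let $\theta$ be uniform on the unit sphere and put $\rho(\theta)=\|\theta\|_K$. The ray through $\theta$ leaves $K$ at $\theta/\rho(\theta)$. We call $K$ *balanced* if
$$\mathbb E[\rho(\theta)\,\theta\theta^\top]=\frac{\mathbb E\rho}{d}\,I.\tag{1}$$

Every $K$ has a balanced linear image, namely the one whose polar is in minimal mean width position [9]. To see this, minimize $\mathbb E\|TG\|_K$ over $\det T=1$, with $G$ standard Gaussian, and differentiate the Gaussian density. Bodies invariant under signed permutations of the coordinates are already balanced.

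Our question is: *for a balanced region, how many random rays can be explained exactly by an ellipsoid?*

## III. The learning problem

**Oracle:** A query at $q$ reports, without error, whether $q\in K$.

A *model* is a set
$$E=\{x:\ x^\top Mx+h^\top x\le1\},\qquad M\succeq0.$$
After rescaling, every convex quadratic classifier that is negative at the origin has this form. If the ray through $\theta$ leaves $E$ at $\theta/\rho_E(\theta)$, then
$$\rho_E(\theta)^2=\theta^\top M\theta+\rho_E(\theta)\,h^\top\theta.\tag{2}$$

We say that $E$ *fits the rays $\theta_1,\dots,\theta_n$ with accuracy $\tau$* if
$$|\rho_E(\theta_i)/\rho(\theta_i)-1|\le\tau\quad\text{for all }i.$$
The fit is *exact* if $\tau=0$.

## IV. Querying procedure

### A. Random rays and binary search

Draw independent uniform directions $\theta_1,\dots,\theta_n$. On each ray, bisect until a feasible and an infeasible point are found whose distances from the origin have ratio at most $1+\tau$.

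An exact fit has zero training loss, however small $\tau$ is. Conversely, a model with zero loss has its boundary inside every final bracket, so it fits with accuracy $\tau$. The results below therefore locate the point where zero loss becomes impossible.

### B. Main result

**Notation 1:** Put
$$\beta=\beta(K)=\frac{\operatorname{Var}\rho(\theta)}{(\mathbb E\rho(\theta))^2}.$$
We write $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one as $d\to\infty$". Logarithms are natural.

**Assumption 1:** The bodies $K=K_d\subset\mathbb R^d$ are balanced, and $d\beta\to\infty$.

**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$.*

1. *If $n\le(1-\varepsilon)d/\beta$, then w.h.p. a model with $h=0$ and $M\succ0$ fits exactly.*
2. *If $n\ge(1+\varepsilon)d/\beta$, then w.h.p. no model fits with accuracy $c\varepsilon\sqrt\beta$, where $c>0$ is universal.*

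The first part follows from a statement about the directions alone.

**Notation 2:** For $L\ge2$, let
$$\mathcal T(\varepsilon,L)=\Big\{r\in[1/L,L]^n:\ \sum_i(r_i-1)^2\le(1-\varepsilon)d\Big\}.$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $L\ge2$ there is $c>0$ such that, if $n\le cd^2$, the following holds w.h.p. Simultaneously for all $r\in\mathcal T(\varepsilon,L)$, there is $M\succ0$ with $\theta_i^\top M\theta_i=r_i^2$ for every $i$.*

Thus an ellipsoid can absorb a total squared deviation of almost $d$, even if an adversary distributes it among the rays. A ray of $K$ uses $\beta$ of this budget on average, which gives the count $d/\beta$. Part 2 of Theorem 1, together with Lemma 1 below, shows that $1-\varepsilon$ cannot be replaced by $1+\varepsilon$.

Some condition on the coordinates is needed for part 2, because an elongated ellipsoid has $\beta>0$ and fits every ray.

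## V. Application to voltage limits

Use the voltage deviations as coordinates, with limits $\pm1$. Fix $\alpha\in(1/2,1)$ and $s\in[0,1)$, and let
$$K_s=\{x:\Pr(\|x+\xi\|_\infty\le1)\ge\alpha\},\qquad \xi\sim\mathcal N\Big(0,\frac{s^2}{2\log d}I\Big).$$
Since $\|\xi\|_\infty\to s$ in probability, $s$ is the fraction of the voltage margin used up by noise. The region $K_0$ is the box.

**Theorem 3.** *The regions $K_s$ satisfy Assumption 1, with thresholds*
$$\frac d{\beta(K_0)}=\Big(\frac{24}{\pi^2}+o(1)\Big)d\log^2d,\qquad \frac d{\beta(K_s)}=d^{\frac2{2-s^2}+o(1)}\quad(0<s<1).$$

TABLE I. Asymptotic number of rays that an ellipsoid fits exactly.

| Noise level $s^2$ | $0$ | $1/2$ | $2/3$ | $9/10$ |
|---|---|---|---|---|
| Threshold | $2.43\,d\log^2d$ | $d^{4/3+o(1)}$ | $d^{3/2+o(1)}$ | $d^{20/11+o(1)}$ |

Noise makes the region look more like an ellipsoid along random rays, which gives a precise meaning to the resemblance noted in [1]. However, for large $d$,
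$$\tfrac{1-s}2[-1,1]^d\subset K_s\subset[-1,1]^d.$$
The Banach–Mazur distance from a cube to a ball is $\sqrt d$. Hence every ellipsoid inside $K_s$ must be dilated by at least $\frac{1-s}2\sqrt d$ to cover it. For any fixed $\delta>0$, zero training loss on $d^{2-\delta}$ rays is therefore compatible with the worst order of approximation that John's theorem allows.

## VI. Conclusion

Random rays refute the ellipsoid hypothesis after $(1+o(1))d/\beta$ directions. For voltage limits, this number moves from nearly linear to nearly quadratic as the noise grows. The results are asymptotic and assume an exact oracle. We have not determined the threshold in unbalanced coordinates or when $\beta=O(1/d)$, and we have evaluated $\beta$ only for independent noise.

## APPENDIX

Throughout, $d$ is large and $c,C$ are positive constants that may change between lines. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$, and $A_-\succeq0$ for the negative part of a symmetric matrix. For $w\in\mathbb R^n$ put
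$$H(w)=\sum_iw_i\theta_i\theta_i^\top,\qquad H_0(w)=H(w)-\frac{\sum_iw_i}dI.$$

We use the following known facts.

**(F1)** [15] If $F$ is $b$-Lipschitz on $(S^{d-1})^n\subset\mathbb R^{dn}$, then $\Pr(|F-m|>x)\le Ce^{-cdx^2/b^2}$, where $m$ is its mean or median.

**(F2)** For symmetric $A$, the variable $\theta^\top A\theta$ has mean $\overline{\operatorname{tr}}A$ and variance at most $2\|A\|_F^2/d^2$. Moreover [3, Lemma 3.2],
$$\Pr(|\theta^\top A\theta-\overline{\operatorname{tr}}A|\ge x)\le2\exp\big(-c\min\{d^2x^2/\|A\|_F^2,\ dx/\|A\|\}\big).$$

**(F3)** [3, Lemma 2.1] Let $\Theta_{ij}=\langle\theta_i,\theta_j\rangle^2$. Given $\eta>0$, if $n=\lfloor cd^2\rfloor$ with $c$ small enough, then w.h.p.
$$\|\Theta-d^{-1}\mathbf 1\mathbf 1^\top-I\|\le\eta.\tag{3}$$

**(F4)** [16] If a norm is $b$-Lipschitz and $m$ is the median of $\|G\|$, then $\Pr(\|G\|\le tm)\le(2t)^{m^2/(4b^2)}$ for $0<t\le1/2$.

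**(F5)** [17] If $A,B\succeq0$, then $\|A-B\|_F^2\le\|A^2-B^2\|_*$.

### A. Proof for Theorem 1

Scale $K$ so that $\mathbb E\rho=1$, and write $\rho_i=\rho(\theta_i)$. By monotonicity, take $n=\lfloor(1-\varepsilon)d/\beta\rfloor$ in part 1 and $n=\lceil(1+\varepsilon)d/\beta\rceil$ in part 2. Assumption 1 gives $n=o(d^2)$, and Lemma 1 gives $n/d\to\infty$.

Lemma 1 also gives $\mathbb E(\rho-1)^4\le L^2\beta+Cd^{-8}\le C\beta$. By a union bound and Chebyshev's inequality, w.h.p.
$$\rho_i\in[1/L,L]\ \text{ for all }i,\qquad\sum_i(\rho_i-1)^2=n\beta+o(d).\tag{4}$$

*Part 1.* By (4), $(\rho_i)\in\mathcal T(\varepsilon/2,L)$. Theorem 2 applies because it holds for all targets simultaneously.

*Part 2.* Set
$$\mu=1+(1-\varepsilon/4)\beta,\qquad w_i=\mu/\rho_i-1.\tag{5}$$
Lemma 4 shows that $H(w)\succeq0$ w.h.p. We need three more estimates.

First, (4) gives $|w|^2\le L^2\sum_i(\mu-\rho_i)^2\le Cd$. The sum $\sum_iw_i\rho_i^2=\sum_i\rho_i(\mu-\rho_i)$ has mean $-\varepsilon n\beta/4$ and variance $O(d)$. Hence w.h.p.
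$$\sum_iw_i\rho_i^2\le-\varepsilon d/5.\tag{6}$$

Second, the vector $b=\sum_iw_i\rho_i\theta_i=\sum_i(\mu-\rho_i)\theta_i$ has centered summands, because $\rho$ is even. Thus $\mathbb E|b|^2\le Cd$. The standard sample covariance bound also gives $\|\sum_i\theta_i\theta_i^\top\|\le2n/d$ w.h.p.

Third, for each fixed $A>0$, w.h.p.
$$\max_ih^\top\theta_i\ge A|h|/\sqrt d\quad\text{for all }h.\tag{7}$$
Indeed, the corresponding caps have measure bounded below in terms of $A$. Halfspaces have VC dimension $d+1=o(n)$, so uniform convergence places a sample in every such cap.

Suppose that a model fits with accuracy $\tau=c\varepsilon\sqrt\beta$, and put $r_i=\rho_E(\theta_i)$. Then $|r_i-\rho_i|\le L\tau$ and $0<r_i\le2L$. Since $M\succeq0$, equation (2) gives $h^\top\theta_i\le2L$. By (7), $|h|=o_P(\sqrt d)$, uniformly over such models.

Multiply (2) by $w_i$ and sum. Since $\operatorname{tr}(MH(w))\ge0$ and $\tau\sqrt{n/d}=O(1)$,
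$$\sum_iw_ir_i^2\ge\sum_iw_ir_i\,h^\top\theta_i\ge-|h||b|-L\tau|w||h|\sqrt{2n/d}=-o_P(d).$$
On the other hand, (6) gives
$$\sum_iw_ir_i^2\le-\varepsilon d/5+3L^2\tau\sqrt n\,|w|\le-\varepsilon d/10$$
for a small universal $c$. These bounds contradict each other w.h.p. ∎

### B. Proof for Theorem 2

By adding directions with target $r_i=1$, we may assume $n=\lfloor cd^2\rfloor$. Let
$$\mathcal B=\{v\in\mathbb R^n:\|v\|_\infty\le1,\ |v|\le\sqrt d\},\qquad N(w)=\max_{v\in\mathcal B}\langle w,v\rangle.$$
Squares and square roots of vectors are taken entrywise.

Choose $\kappa=\kappa(\varepsilon,L)\in(0,1/4)$ so that, for all $r\in\mathcal T(\varepsilon,L)$ and $v\in\mathcal B$, the vector
$$y=\frac{r^2-2\kappa\mathbf 1-\kappa v}{1-2\kappa}$$
satisfies $\sqrt y\in\mathcal T(\varepsilon/2,2L)$. This is possible because
$$y-r^2=\frac{\kappa\,(2(r^2-\mathbf 1)-v)}{1-2\kappa}$$
has entries $O_L(\kappa)$ and Euclidean norm $O_L(\kappa\sqrt d)$.

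Take $\Lambda\ge4L^2$ from Lemma 2 for $\mathcal T(\varepsilon/2,2L)$. Next take $\eta,\delta$ from Lemma 3 for this $\Lambda$ and $\kappa$. Finally take $c$ so small that both (3) and the conclusion of Lemma 2 hold w.h.p.

On this event, fix $r\in\mathcal T(\varepsilon,L)$ and any $w$ with $H(w)\succeq0$. Let $v$ attain $N(w)$. Lemmas 2 and 3 give
$$\langle w,r^2-\kappa\mathbf 1\rangle=(1-2\kappa)\langle w,y\rangle+\kappa\Big(N(w)+\sum_iw_i\Big)\ge0.$$

The cone $\{(\theta_i^\top M\theta_i)_i:M\succeq0\}$ is closed, since the $\theta_i$ span $\mathbb R^d$ almost surely. Its dual cone is $\{w:H(w)\succeq0\}$. It therefore contains $r^2-\kappa\mathbf 1$. Adding $\kappa I$ to the corresponding matrix completes the proof. ∎

### C. Lemma 1 and its proof

**Lemma 1.** *There are universal constants $C,L$ such that every balanced $K$ with $\mathbb E\rho=1$ satisfies*
$$\max\rho\le C\sqrt{d/\log d},\qquad\beta\le C/\log d,\qquad\Pr(\rho\notin[1/L,L])\le d^{-10}.$$

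*Proof.* Let $b=\max\rho=\rho(v)$. The ball of radius $1/b$ lies in $K$ and touches its boundary at $v/b$. Hence $\|x\|_K\ge b|\langle x,v\rangle|$ for all $x$.

Put $\ell=\mathbb E\|G\|_K=\mathbb E|G|$, $g=\langle G,v\rangle$ and $\varphi(t)=\mathbb E\|G-gv+tv\|_K$. The function $\varphi$ is even and convex, with $\varphi(0)\le\mathbb E\varphi(g)=\ell$ and $\varphi(t)\ge b|t|$.

By Gaussian integration by parts, (1), and the identity $\mathbb E|G|^3=(d+1)\ell$,
$$\mathbb E[g\varphi'(g)]=\mathbb E[(g^2-1)\|G\|_K]=\ell/d.$$
Convexity gives $t\varphi'(t)\ge\varphi(t)-\varphi(0)\ge(b|t|-\ell)_+$. Thus $\Pr(|g|\ge2\ell/b)\le1/d$, and so $\ell/b\ge c\sqrt{\log d}$.

This proves the first bound. Since $\rho$ is $b$-Lipschitz, (F1) gives the second bound and the upper tail in the third.

For the lower tail, Gaussian concentration shows that the median of $\|G\|_K$ is at least $\ell-Cb\ge\ell/2$. The event $|G|\le2\ell$ has probability at least $1/2$ and is independent of $G/|G|$. By (F4),
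$$\Pr(\rho<1/L)\le2\Pr(\|G\|_K\le2\ell/L)\le2(8/L)^{c\log d}.$$
Take $L$ large. ∎

### D. Lemma 2 and its proof

**Lemma 2.** *Given $\varepsilon,L$, there is $\Lambda$ with the following property. For every $\delta>0$, if $n=\lfloor cd^2\rfloor$ with $c$ small enough, then w.h.p. every $r\in\mathcal T(\varepsilon,L)$ admits $0\preceq M\preceq\Lambda I$ with*
$$\sum_i(\theta_i^\top M\theta_i-r_i^2)^2\le\delta d.$$

*Proof.* In Steps 1 and 2 the vector $r$ is fixed, and constants depend only on $\varepsilon,L$.

*Step 1: a candidate.* Let $\omega=e^{\mathrm i\phi}$ with $\phi>0$ small, and put
$$w_i=\sqrt{r_i^{-2}-\sin^2\phi}-\cos\phi=\frac{r_i^{-2}-1}{\sqrt{r_i^{-2}-\sin^2\phi}+\cos\phi}.$$
Then $|1+w_i\omega|=1/r_i$ and $|w_i|\le L$. As $\phi\to0$, we have $w_ir_i=(1-r_i)(1+o(1))$ uniformly. Fix $\phi$ so that
$$\sum_iw_i^2r_i^2\le(1-\varepsilon/2)d.\tag{8}$$
In particular, $|w|^2\le L^2d$.

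For $\operatorname{Im}t>0$ define $\Psi(t)=-1/t+d^{-1}\sum_iw_i/(1+w_it)$. Then
$$\operatorname{Im}\Psi(t)=\operatorname{Im}t\,\Big(\frac1{|t|^2}-\frac1d\sum_i\frac{w_i^2}{|1+w_it|^2}\Big).\tag{9}$$
By (8), $\zeta=\Psi(\omega)$ has imaginary part at least $(\varepsilon/2)\sin\phi$. Define
$$Q=(H(w)-\zeta I)^{-1},\qquad t=\overline{\operatorname{tr}}\,Q,\qquad a=\overline{\operatorname{tr}}(Q^*Q),\qquad M=Q^*Q/a.$$
Then $\|Q\|\le C$, and $M$ is real and positive definite.

We have $\mathbb E\|H_0(w)\|_F^2\le|w|^2$ and
$$|\overline{\operatorname{tr}}H(w)-\zeta|=\Big|\frac1\omega+\frac1d\sum_i\frac{w_i^2\omega}{1+w_i\omega}\Big|\le C.$$
So $\|H(w)-\zeta I\|_F^2\le Cd$ with probability at least $0.9$. On this event, Jensen's inequality gives $a\ge1/C$. Consequently $\operatorname{Im}t=a\operatorname{Im}\zeta\ge1/C$, and $M\preceq\Lambda I$ for some $\Lambda=\Lambda(\varepsilon,L)$.

*Step 2: its error.* Let $Q_i$ be the resolvent with the $i$th summand of $H(w)$ removed. It is independent of $\theta_i$. Put $t_i=\theta_i^\top Q_i\theta_i$ and $a_i=|Q_i\theta_i|^2$. The Sherman–Morrison formula gives
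$$Q\theta_i=\frac{Q_i\theta_i}{1+w_it_i},\qquad\frac1{|1+w_it_i|}=|1-w_i\theta_i^\top Q\theta_i|\le C.\tag{10}$$
The difference $Q-Q_i$ has rank at most one and bounded norm. By (F2) and Markov's inequality, with probability at least $0.9$,
$$\sum_i\big(|t_i-t|^2+|a_i-a|^2\big)\le Cn/d.\tag{11}$$
Assume that both events hold.

Taking the trace of $(H(w)-\zeta I)Q=I$ and using (10) gives
$$t(\Psi(t)-\zeta)=\frac1d\sum_i\frac{w_i(t-t_i)}{(1+w_it)(1+w_it_i)}.$$
Here $|1+w_it|\ge\operatorname{Im}t/|t|\ge1/C$. By (11) and Cauchy–Schwarz, $|\Psi(t)-\zeta|\le C\sqrt n/d$.

For small $n/d^2$ this implies $\operatorname{Im}\Psi(t)>0$, so the bracket in (9) is positive. Now
$$\Psi(t)-\Psi(\omega)=(t-\omega)\Big(\frac1{t\omega}-\frac1d\sum_i\frac{w_i^2}{(1+w_it)(1+w_i\omega)}\Big).$$
By (8), (9) and Cauchy–Schwarz, the last factor has modulus at least $(1-\sqrt{1-\varepsilon/2})/|t|$. Hence $|t-\omega|\le C\sqrt n/d$.

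By (10), $\sqrt{\theta_i^\top M\theta_i}=\sqrt{a_i/a}\,/|1+w_it_i|$. This differs from $r_i=1/|1+w_i\omega|$ by at most
$$C\big(|a_i-a|+|t_i-t|+|w_i||t-\omega|\big).$$
The squares of these errors sum to at most $Cn/d$.

*Step 3: all targets at once.* Define
$$F_r=\min_{0\preceq M\preceq\Lambda I}\Big(\sum_i\big(|M^{1/2}\theta_i|-r_i\big)^2\Big)^{1/2}.$$
By Steps 1 and 2, its median is at most $C\sqrt{n/d}$. It is $\sqrt\Lambda$-Lipschitz in the directions and $1$-Lipschitz in $r$.

For $\gamma\in(0,1)$, the set $\mathcal T(\varepsilon,L)$ contains a $\gamma\sqrt d$-net of size at most $(3/\gamma)^n$. By (F1), each $F_r$ exceeds its median by $\gamma\sqrt d$ with probability at most $C\exp(-\gamma^2d^2/(C\Lambda))$. If $n/d^2$ is small enough, a union bound gives $\sup_rF_r\le3\gamma\sqrt d$ w.h.p.

Passing to squares multiplies each error by at most $\sqrt\Lambda+L$. Choose $\gamma$ with $9\gamma^2(\sqrt\Lambda+L)^2\le\delta$. ∎

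### E. Lemma 3 and its proof

This lemma is deterministic.

**Lemma 3.** *Given $\Lambda,\kappa>0$, there are $\eta,\delta>0$ such that the following holds for large $d$ and $n\ge d$. Assume (3). Let $y\in[0,\Lambda]^n$ and $0\preceq M\preceq\Lambda I$ satisfy $\sum_i(\theta_i^\top M\theta_i-y_i)^2\le\delta d$. Then*
$$H(w)\succeq0\quad\Longrightarrow\quad\langle w,y\rangle\ge-\kappa\Big(N(w)+\sum_iw_i\Big).$$

*Proof.* Let $\eta<1$. From (3), for all $u\in\mathbb R^n$ and all index sets $S$ with $|S|\le\eta d$,
$$\|H_0(u)\|_F^2\le2|u|^2,\qquad\sum_{i,j\in S,\ i<j}\Theta_{ij}\le\eta|S|.\tag{12}$$
Note that $\sum_iw_i=\operatorname{tr}H(w)\ge0$. Normalize $N(w)+\sum_iw_i=1$, and order the indices so that $|w_1|\ge|w_2|\ge\cdots$.

*Step 1: splitting $w$.* Testing against a sign vector gives $\sum_{i\le d}|w_i|\le1$. Hence $i|w_i|\le1$ for $i\le d$.

Let $a=(d^{-1}\sum_{i>d}w_i^2)^{1/2}$. Either $a\le|w_d|\le1/d$, or the vector $(w_i1_{i>d}/a)_i$ belongs to $\mathcal B$ and shows that $da\le1$. In both cases $\sum_{i>d}w_i^2\le1/d$. Summing over powers of two,
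$$\sum_{k=2^l\le d}k\sum_{i>k}w_i^2\le2\sum_i\min(i,d)\,w_i^2\le4.$$

Put $J=\lceil4/\eta^2\rceil$ and $\delta=2^{-J}\eta$. One of the $J$ powers of two $k\in(\delta d,\eta d]$ satisfies $k\sum_{i>k}w_i^2\le\eta^2$. Write $w=w'+w''$, where $w'$ keeps the first $k$ entries. Then $\sqrt k\,|w''|\le\eta$ and $|\sum_iw_i''|\le1$.

By (12), every orthogonal projection $P$ of rank at most $k$ satisfies
$$|\operatorname{tr}(PH(w''))|\le\sqrt{2k}\,|w''|+k/d\le3\eta.$$
The matrix $H(w')$ has rank at most $k$, and $H(w')+H(w'')\succeq0$. So each of the two matrices has at most $k$ negative eigenvalues. Taking $P$ to be the projection onto each negative eigenspace in turn gives
$$\operatorname{tr}H(w'')_-\le3\eta,\qquad\operatorname{tr}H(w')_-\le3\eta.\tag{13}$$

*Step 2: the tail.* Since $\delta d\le k$,
$$\langle w'',y\rangle\ge\operatorname{tr}(MH(w''))-|w''|\sqrt{\delta d}\ge-(3\Lambda+1)\eta.$$

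*Step 3: the head.* Let $Y$ have columns $\sqrt{|w_i|}\,\theta_i$ for $i\le k$, and define the $k\times k$ matrices
$$B=(Y^\top Y)^{1/2},\qquad D=\operatorname{diag}(\sqrt{|w_i|}),\qquad\Sigma=\operatorname{diag}(\operatorname{sign}w_i).$$
Then $H(w')=Y\Sigma Y^\top$ has the same nonzero eigenvalues as $B\Sigma B$. Also $\|B\|_F=\|D\|_F\le1$.

The matrix $B^2-D^2$ has zero diagonal. Bounding its upper triangle row by row and applying Cauchy–Schwarz,
$$\|B^2-D^2\|_*\le2\sum_{i\le k}\sqrt{|w_i|}\Big(\sum_{j=i+1}^k|w_j|\Theta_{ij}\Big)^{1/2}\le2\Big(\sum_{i<j\le k}|w_j|\Theta_{ij}\Big)^{1/2}.$$
With $S_x=\{i\le k:|w_i|>x\}$, the last sum equals
$$\int_0^\infty\sum_{i,j\in S_x,\ i<j}\Theta_{ij}\,dx\le\eta\int_0^\infty|S_x|\,dx\le\eta.$$

By (F5), $\|B-D\|_F^2\le2\sqrt\eta$. Therefore $\|B\Sigma B-D\Sigma D\|_*\le3\eta^{1/4}$.

The map $A\mapsto\operatorname{tr}A_-$ is $1$-Lipschitz in nuclear norm, and $D\Sigma D=\operatorname{diag}(w_1,\dots,w_k)$. So (13) gives $\sum_{i\le k}(w_i)_-\le6\eta^{1/4}$, and hence $\langle w',y\rangle\ge-6\Lambda\eta^{1/4}$.

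Choose $\eta$ with $(3\Lambda+1)\eta+6\Lambda\eta^{1/4}\le\kappa$. ∎

### F. Lemma 4 and its proof

**Lemma 4.** *Let Assumption 1 hold, with $\mathbb E\rho=1$ and $n=\lceil(1+\varepsilon)d/\beta\rceil$. Then the weights (5) satisfy $H(w)\succ0$ w.h.p.*

*Proof.* Put $z_i=w_i/(1+w_i)=1-\rho_i/\mu$, $\eta=\varepsilon/9$ and $\delta=\mathbb Ez_i/d$. By (1) and Lemma 1,
$$\mathbb E[z_i\theta_i\theta_i^\top]=\delta I,\qquad0<\delta\le1/d,\qquad n\delta\ge1+3\eta,\qquad\mathbb Ez_i^4\le C.$$

Starting from $A_0=(1+\eta)I$, we construct matrices $A_i\succ0$ with $\overline{\operatorname{tr}}A_i^{-2}\le1/\eta$. Step $i$ has three parts.

1. Put $B_i=A_{i-1}-\delta I$. Since $\lambda_{\min}(A_{i-1})\ge\sqrt{\eta/d}\ge2\delta$, we have $B_i\succ0$ and $\overline{\operatorname{tr}}B_i^{-2}\le4/\eta$.
2. Reveal $\theta_i$, and stop if $p_i=\theta_i^\top B_i^{-1}\theta_i>1$. Otherwise $w_i>-1$ gives $1+w_ip_i>0$, so $B_i+w_i\theta_i\theta_i^\top\succ0$.
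3. Put $A_i=B_i+w_i\theta_i\theta_i^\top+a_iI$, where $a_i\ge0$ is the least number for which $\overline{\operatorname{tr}}A_i^{-2}\le1/\eta$.

Consider the potential $U_i=\overline{\operatorname{tr}}A_i^{-1}$. The first part raises it by at most $\delta\,\overline{\operatorname{tr}}B_i^{-2}$. The second changes it by
$$-\frac{w_i}{1+w_ip_i}\cdot\frac{\theta_i^\top B_i^{-2}\theta_i}d\le-\frac{z_i\,\theta_i^\top B_i^{-2}\theta_i}d,$$
because $p\mapsto w_i/(1+w_ip)$ is nonincreasing on $[0,1]$. The third lowers it by at least $a_i/\eta$. Thus
$$U_i\le U_{i-1}+m_i-a_i/\eta,\qquad m_i=\delta\,\overline{\operatorname{tr}}B_i^{-2}-\frac{z_i\,\theta_i^\top B_i^{-2}\theta_i}d.\tag{14}$$

Define $m_i$ by this formula for every step that is started, and let it be zero afterwards. Since $\mathbb E[z_i\theta_i\theta_i^\top]=\delta I$, the $m_i$ are martingale differences.

For $A\succeq0$, diagonalization and the triangle inequality give $\|\theta^\top A\theta\|_{L^4}\le C\,\overline{\operatorname{tr}}A$. By Cauchy–Schwarz, $\mathbb Em_i^2\le C/(\eta d)^2$. As $n=o(d^2)$, Doob's inequality shows that w.h.p. every partial sum of the $m_i$ is at most $\eta/4$.

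As long as the earlier partial sums obey this bound, (14) gives
$$\overline{\operatorname{tr}}B_i^{-1}\le\frac1{1+\eta}+\frac\eta4+\frac{4\delta}\eta\le1-\frac\eta2.$$
Also $\|B_i^{-1}\|\le\|B_i^{-1}\|_F\le2\sqrt{d/\eta}$. By (F2), the conditional probability of stopping at step $i$ is then at most $2e^{-c_\eta\sqrt d}$. Hence w.h.p. all $n$ steps are completed.

In that case $0<U_n\le1-\sum_ia_i/\eta$, so $\sum_ia_i\le\eta$. Finally,
$$H(w)=A_n+\Big(n\delta-1-\eta-\sum_ia_i\Big)I\succ\eta I.\qquad∎$$

### G. Proof for Theorem 3

Each $K_s$ is invariant under signed permutations, so it is balanced. The length and direction of $G$ are independent, and $|G|$ has relative variance $O(1/d)$. Therefore
$$\beta=\frac{\operatorname{Var}\|G\|_K}{(\mathbb E\|G\|_K)^2}+O(1/d).\tag{15}$$

*The box.* For suitable $b_d\sim\sqrt{2\log d}$, the variable $\sqrt{2\log d}\,(\|G\|_\infty-b_d)$ converges to the Gumbel law, together with its first two moments [18]. That law has variance $\pi^2/6$. By (15), $\beta\sim\pi^2/(24\log^2d)$.

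*Positive noise.* Rescale so that the noise is standard and the limits are $\pm u$, where $u^2=2\log d/s^2$. This does not change $\beta$. With $g$ standard normal, the region becomes
$$K=\Big\{x:\sum_j\psi(x_j)\le\lambda\Big\},\qquad\psi(x)=-\log\Pr(|x+g|\le u),\qquad\lambda=\log(1/\alpha).$$
The function $\psi$ is even and convex. The usual Gaussian tail bounds give, with universal constants:

- for $0\le x\le u$, $\ \psi(x)\asymp e^{-(u-x)^2/2}/(1+u-x)$ and $\psi'(x)\le Ce^{-(u-x)^2/2}$;
- for $x\ge u$, $\ \psi(x)\asymp1+(x-u)^2$ and $\psi'(x)\le C(1+x-u)$.

In particular,
$$0\le x\psi'(x)\le Cu^2\psi(x).\tag{16}$$

The minimum of $m(u-ty)_+^2+y^2$ over $y\ge0$ is $mu^2/(1+mt^2)$. For fixed $m\ge1$, Laplace's method therefore gives, locally uniformly in $t>0$,
$$\mathbb E\psi(tg)^m=d^{-\frac m{s^2(1+mt^2)}+o(1)}.$$

Let $S(t)=\sum_j\psi(tG_j)$, and choose $t_0>0$ with $\mathbb ES(t_0)=\lambda$. The case $m=1$ shows that $s^2(1+t_0^2)\to1$. Hence
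$$d\,\mathbb E\psi(t_0g)^m=d^{e(m)+o(1)},\qquad e(m)=1-\frac m{s^2+m(1-s^2)}.$$
Since $e(2)=-s^2/(2-s^2)\in(-1,0)$, the variance $V$ of $S(t_0)$ equals $d^{e(2)+o(1)}$.

Moreover, $e'(2)=-s^2/(2-s^2)^2<e(2)/2$. Thus $e(m)<\frac m2e(2)$ for some $m>2$, which is Lyapunov's condition. So $(S(t_0)-\lambda)/\sqrt V$ is asymptotically standard normal.

Put $Z=t_0\|G\|_K$, so that $S(t_0/Z)=\lambda$. We have $S(0)=d\psi(0)\to0$. By convexity of $S$, the variable $Z$ lies between $1$ and $(S(t_0)-S(0))/(\lambda-S(0))$. Hence $\mathbb E(Z-1)^2\le CV$, and $\mathbb EZ\to1$.

For the reverse bound, (16) gives $|\log(S(t_0)/\lambda)|\le Cu^2|\log Z|$, and the two logarithms have the same sign. Each of the events $S(t_0)\le\lambda$ and $S(t_0)\ge\lambda+\sqrt V$ has probability at least $0.1$. On the first, $Z\le1$. On the second, $Z\ge1+c\sqrt V/u^2$. Thus $\operatorname{Var}Z\ge cV/u^4$.

Together with (15), these bounds give $\beta=d^{-s^2/(2-s^2)+o(1)}$. Hence $d\beta\to\infty$ and $d/\beta=d^{2/(2-s^2)+o(1)}$. ∎
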